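# An approximation scheme for the Steiner problem for count and rigidity matroids in doubling metrics

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the metric Steiner problem for count matroids we look for a shortest $(k,l)$-tight graph in a finite metric space that contains a given set $T$ of terminals. Jordán, Kobayashi, Mahara and Makino introduced this problem. They gave a $3$-approximation algorithm for the counts $(2,3)$, which describe rigidity in the plane.

We give an efficient polynomial time approximation scheme for metrics of bounded doubling dimension, and hence for finite point sets in any fixed Euclidean space. It works for all fixed counts with $1\le l\le 2k-1$, and for generic rigidity in every fixed dimension $d$. It is deterministic, except for the rank tests of a final greedy step when $d\ge 3$. No characterization of rigidity is needed, because we reduce the problem to independent subproblems whose solutions have bounded size.

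For each of these matroids, we also show that the problem is NP-hard in bounded doubling dimension and has no approximation scheme in general metrics unless P = NP. For $k\ge2$ or $d\geq 2$, the general metric problem is W[1]-hard with parameter $|T|$.

**Keywords:** Count matroid; Steiner problem; Rigid graph; Approximation scheme; Doubling metric

## 1 Introduction

All graphs in this paper are simple. Let $k,l$ be integers with $1\le l\le 2k-1$. A graph is $(k,l)$-*sparse* if no vertex set $X$ with $|X|\ge2$ induces more than $k|X|-l$ edges. A sparse graph with $n$ vertices and $kn-l$ edges is $(k,l)$-*tight*. The sparse edge sets are the independent sets of the *count matroid* $\mathcal M_{k,l}$.

The matroids $\mathcal M_{1,1}$ and $\mathcal M_{2,3}$ are also the first two of the *generic rigidity matroids* $\mathcal R_d$. Here $\mathcal R_d$ is the row matroid of the rigidity matrix of a generic bar-and-joint framework in $\mathbb R^d$. For $d\ge3$ it is not a count matroid. See [7] for background.

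An instance of the *metric Steiner problem* consists of a finite metric space $(V,w)$ with rational distances and a set $T\subseteq V$ of terminals. We seek a graph $H$ with $T\subseteq V(H)\subseteq V$ that is $(k,l)$-tight, or rigid in $\mathbb R^d$, and has minimum total edge length $w(H)$. We denote this minimum by $OPT$. Once $V(H)$ is known, the greedy algorithm finds the edges, so the difficulty lies in choosing the vertices.

A metric has *doubling dimension* at most $\kappa$ if every ball can be covered by $2^\kappa$ balls of half the radius. Subsets of a $D$-dimensional normed space have doubling dimension $O(D)$.

### 1.1 Previous work

Jordán, Kobayashi, Mahara and Makino [13] proved that the metric problem is NP-hard for $\mathcal M_{2,3}$ and solved it in time $|V|^{O(|T|)}$. They also gave a $(k+1)$-approximation algorithm for $\mathcal M_{k,k+1}$ when $|T|\ge 2k$. They asked for better factors and for other counts, and proposed the problem for $\mathcal R_d$ with $d\geq3$. Constant factor algorithms for the related problem of globally rigid spanning subgraphs appear in [14].

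The case $k=l=1$ is the Steiner tree problem. It has approximation schemes in Euclidean spaces, by Arora [2] and, in the plane, Mitchell [16]. It also has them in doubling metrics, by Chan, Hu and Jiang [6] and Bartal and Gottlieb [4], who build on the work of Bartal, Gottlieb and Krauthgamer [5] on the travelling salesman problem. Czumaj and Lingas [8] treated Euclidean $k$-connectivity. We know of no earlier approximation scheme for our problem with $k\ge2$ or $d\ge 2$, even for points in the Euclidean plane.

### 1.2 Motivation and new results

In the applications of rigidity, such as bracing structures and localizing sensors, the lengths are distances in the plane or in space. Our main result settles the approximability of such instances.

**Theorem 1.1.** *Fix one of the matroids $\mathcal M_{k,l}$ with $1\le l\le 2k-1$, or $\mathcal R_d$ with $d\ge1$. Given $\varepsilon>0$ and a metric instance of encoding length $n$ and doubling dimension at most $\kappa$, a solution of length at most $(1+\varepsilon)OPT$ can be found in time $g(\varepsilon,\kappa)\,n^{O(1)}$, for a suitable function $g$. If only $T$ is assumed to have doubling dimension at most $\kappa$, the time is $n^{g(\varepsilon,\kappa)}$.*

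*The algorithm is deterministic, except that for $\mathcal R_d$ with $d\ge3$ its final greedy step is randomized and succeeds with high probability.*

Section 3 shows that, unless P = NP, we can neither take $\varepsilon=0$ nor drop the assumption on the metric. It also shows that the exact algorithm of [13] cannot be made fixed-parameter tractable in $|T|$ unless FPT = W[1]. Steiner trees do have such an algorithm [9].

The schemes cited above use dynamic programming over a hierarchical decomposition, and record how a partial solution connects the boundary of a cell. Rigid graphs fit this method badly. Subdividing an edge of a minimally rigid graph destroys rigidity, and identifying two vertices may destroy it too. Moreover, no combinatorial description of the boundary states is available for general $d$.

We therefore avoid dynamic programming. We divide the distance scales into bands of bounded ratio. Within a band, the groups of terminals joined at lower scales act as rigid bodies. A separator theorem (Section 4) shows that, after deleting bodies of negligible total cost over all scales, the remaining bodies fall into distant groups of bounded cardinality. A straightening lemma (Section 5) removes long chains of non-terminals, so that each group needs only a bounded number of edges. Section 6 solves the groups separately and combines the solutions.

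Several known ideas enter the proof. The bands are chosen by shifting, as in Baker [3]. Dense balls are charged to a saving in length, as in [5], by a patching argument in the spirit of [2]. Cutting around a smallest ball that contains many points is a device used in [12]. The subproblems are solved by colour coding [1].

## 2 Preliminary results

### 2.1 Matroid families

We write $K(X)$ for the complete graph on $X$. We use the graph matroid families studied by Garamvölgyi [11], with some extra conditions. Suppose that the edge set of every complete graph carries a matroid, with rank function $\mathrm{rk}$, and that the independence of an edge set depends only on its isomorphism type. We call this a *family of type $(k,l)$*, where $k,l\ge1$, if the following hold for some integer $n_0>k$.

- **(M1)** $\mathrm{rk}(K(X))=k|X|-l$ whenever $|X|\ge n_0$.
- **(M2)** Adding a new vertex of degree at most $k$ preserves independence.
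- **(M3)** A vertex-disjoint union of independent graphs is independent.

It is well known that $\mathcal M_{k,l}$ is such a family with $n_0=2k+1$, and that $\mathcal R_d$ has type $(d,\binom{d+1}2)$ with $n_0=d+1$, see [7, 15]. From now on we fix a family. The letter $C$ denotes constants that depend only on $k,l,n_0$ and may change from line to line.

A vertex set is *large* if it has at least $n_0$ elements. The *deficiency* of a graph $G$ is
$$\mathrm{def}(G)=\mathrm{rk}(K(V(G)))-\mathrm{rk}(G),$$
and $G$ is *rigid* if $\mathrm{def}(G)=0$. A graph *spans* the edges in its matroid closure. An edge *leaves* a set if exactly one of its ends is in the set.

**Lemma 2.1.**

*(i) If two rigid graphs have a large set of common vertices, then their union is rigid.*

*(ii) A union of $p$ rigid graphs has deficiency at most $C(p-1)$. If $A,B$ are disjoint large sets, then $K(A)\cup K(B)$ can be made rigid by adding $l$ edges between $A$ and $B$.*

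*(iii) A rigid graph is connected, and each of its cuts with two large sides has at least $l$ edges.*

*(iv) Let $G$ be rigid and let $X,Y\subseteq V(G)$ be disjoint. If $Y$ is large and every edge leaving $X$ ends in $Y$, then $(G-X)\cup K(Y)$ is rigid.*

*(v) Let $Q_1,\dots,Q_p$ be disjoint subsets of $V(G)$ such that $G$ spans every $K(Q_i)$. Suppose that deleting $x$ edges from $G$ gives a graph $G_0$ in which no edge leaves any $Q_i$. Then $\sum_i\mathrm{def}(G_0[Q_i])\le x$.*

*Proof.* (i) Take a base of the complete graph on the common vertices, and join every other vertex to $k$ common vertices. By (M1) and (M2) this graph is rigid, and the union spans it.

(ii) Given two rigid graphs, choose $n_0$ vertices from each, or all of its vertices if it has fewer. By (i), adding the complete graph on the chosen vertices makes the union rigid. Induction gives the first assertion. By (M1) and (M3), $K(A)\cup K(B)$ has deficiency $l$, which gives the second.

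(iii) For disjoint large sets $A,B$, the graph $K(A)\cup K(B)$ has deficiency $l$. This proves the assertion on cuts. This graph spans no edge between $A$ and $B$, since by symmetry it would then span all of them. The same follows for smaller disjoint sets, so rigid graphs are connected.

(iv) Join every vertex of $X$ to $k$ vertices of $Y$. These edges and $K(Y)$ span $K(X\cup Y)$. So together with $(G-X)\cup K(Y)$ they span $G$. Hence $(G-X)\cup K(Y)$ has rank at least $k|V(G)|-l-k|X|$.

(v) Let $G_1=G_0-\bigcup_i Q_i$. By (M3),
$$\sum_i\mathrm{rk}(K(Q_i))+\mathrm{rk}(G_1)\le \mathrm{rk}(G)\le\sum_i\mathrm{rk}(G_0[Q_i])+\mathrm{rk}(G_1)+x.\qquad\square$$

We may assume that $T$ is large. Otherwise we examine all solutions with fewer than $n_0$ vertices, and also try all ways of extending $T$ to $n_0$ terminals. Let $f(S)$ denote the length of a shortest rigid graph with vertex set $S$. Then $OPT=\min\{f(S):T\subseteq S\subseteq V\}$.

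### 2.2 Components and level sets

Distinct points have positive distance. We write $w(v,X)$ for the distance from a point to a set, and $B(x,R)$ for the closed ball. In doubling dimension at most $\kappa$, where we take $\kappa\ge1$, we have the usual *packing bound*: a ball of radius $R\ge t$ contains at most $(4R/t)^\kappa$ points with pairwise distances greater than $t$.

A set is *$t$-connected* if its pairs at distance at most $t$ form a connected graph on it. The *$t$-components* of a set are its maximal $t$-connected subsets.

**Lemma 2.2.** *If $X$ is $t$-connected, then the edges of $K(X)$ of length at most $n_0t$ form a rigid graph on $X$. Hence every graph $G$ on $X$ can be made rigid by adding $\mathrm{def}(G)$ such edges.*

*Proof.* Order $X$ so that every initial segment is $t$-connected. The first $n_0$ vertices are pairwise within distance $n_0t$. Every later vertex has $k$ earlier vertices within distance $kt$. Now apply (M1) and (M2). $\square$

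Fix a minimum spanning tree of $T$, and let $\mathrm{mst}$ be its length. Solutions are connected, so $\mathrm{mst}\le2\,OPT$. Let $c(t)$ be the number of $t$-components of $T$. Exactly $c(t)-1$ edges of the tree are longer than $t$, and therefore
$$\sum_{i\in\mathbb Z}2^i\,(c(2^i)-1)\le2\,\mathrm{mst}.\tag{1}$$

We shall often choose a radius *by averaging*. This refers to the fact that an edge $e$ leaves the set $\{v:w(v,X)\le r\}$ only for $r$ in an interval of length at most $w(e)$.

## 3 Hardness results

**Theorem 3.1.** *For every family of type $(k,l)$ there are constants $\varepsilon_0>0$ and $D$ such that the metric Steiner problem is*

*(a) NP-hard to approximate within $1+\varepsilon_0$ in general metrics, and*

*(b) NP-hard for point sets in $\mathbb R^D$ with the $\ell_1$ distance.*

*Proof.* By Trevisan [17], there is a constant $\beta$ such that SET COVER with sets of size at most $\beta$ is NP-hard to approximate within $5l$. Take an instance with elements $1,\dots,n$, sets $F_1,\dots,F_m$ and optimum $\tau$. Add a new element $0$ to every set.

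A *site* consists of $n_0$ coincident points. We use one non-terminal site $s_j$ for each set $F_j$, and a group $B_x$ of terminal sites for each element $x$. We require the following distances.

- Distinct sites are at distance at least $1/2$, and each group is $\frac12$-connected.
- If $x\in F_j$, then $w(s_j,B_x)=1$.
- All other distances among the groups and the non-terminal sites are at least $2$.

For (a), let each group be a single site, and let all unspecified distances be $2$.

For (b), we work in $\mathbb R^3\times\mathbb R^{\beta+1}$ and put $s_j=(4j,0,0,\mathbf 0)$. If $x$ is the $i$-th element of $F_j$, draw the polygonal path through
$$(4j,0,0,e_i),\ (4j,4x+4,0,e_i),\ (4j,4x+4,2,e_i),\ (4j,4x+4,2,\mathbf 0),\ (0,4x+4,2,\mathbf 0).$$
Let $B_x$ consist of the half-integral points on the paths of $x$. The required distances can be read off from the coordinates.

Let $p$ be the number of terminal sites and put $w_0=l(p-1+n)/2$. An optimal cover gives a tree on the terminal sites and $\tau$ other sites, with $p-n-1$ edges of length $1/2$ and $n+\tau$ edges of length $1$. By Lemma 2.1(i),(ii), we get $OPT\le w_0+l\tau$.

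Conversely, let $H$ be a solution that meets $u$ non-terminal sites, and suppose that the corresponding sets leave $z$ of the elements $1,\dots,n$ uncovered. By (M1) and (M2), every non-empty $X$ satisfies $\mathrm{rk}(K(X))\le k|X|-1$. Counting ranks, we see that $H$ has at least $l(p-1)+u$ edges of length at least $1/2$, and at least $l n+u$ edges of length at least $1$. Being connected, it has at least $z$ edges of length at least $2$. Thus $w(H)\ge w_0+u+z$, and $H$ yields a cover of size at most $w(H)-w_0$.

Finally, separate the points of each site so slightly that the length of every minimally rigid graph changes by less than $1$. In (b), an optimal solution yields a cover of size at most $l\tau+2$. In (a) we have $w_0=l n\le l\beta\tau$. So with $\varepsilon_0=1/(\beta+1)$, a $(1+\varepsilon_0)$-approximate solution yields a cover of size at most $2l\tau+3$. Both bounds are at most $5l\tau$. $\square$

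**Theorem 3.2.** *For every family of type $(k,l)$ with $k\ge2$, the metric Steiner problem is W[1]-hard with parameter $|T|$, even if all distances are $1$ or $2$.*

*Proof.* We reduce from MULTICOLOURED CLIQUE [10]. Consider a graph with colour classes $V_1,\dots,V_p$, and let $E_{ij}$ be the set of edges between $V_i$ and $V_j$. The members of these $m=p+\binom p2$ *classes* are the non-terminals. The terminals are a set $A$ of $n_0$ points, together with $k+1$ *guards* for each class.

Define a graph $G_1$ by starting with $K(A)$ and adding the following edges.

- Join each $v\in V_i$ to $k$ points of $A$.
- Join each $uv\in E_{ij}$ to $u$, to $v$ and to $k-2$ points of $A$.
- Join each guard to all members of its class and to $k-1$ points of $A$.

The edges of $G_1$ have length $1$ and all other pairs have length $2$. For $S\supseteq T$ we have $f(S)=k|S|-l+\mathrm{def}(G_1[S])$.

Each class missed by $S$ has $k+1$ guards of degree $k-1$ in $G_1[S]$, and so contributes at least $k+1$ to the deficiency. Hence $f(S)\ge k(|T|+m)-l$. Equality holds if and only if $S$ contains exactly one member of each class and $G_1[S]$ is rigid.

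Suppose that $S$ contains exactly one member of each class. By (M2), $G_1[S]$ is rigid if and only if both ends of each chosen edge are chosen, that is, if and only if the choice is a clique. $\square$

## 4 Separating the terminals at all scales

This section concerns only the metric space $T$, which has doubling dimension at most $\kappa$. The $t$-components of $T$ may be long and thin, and at a single scale their proximity graph may be an expander. The next theorem shows that the total cost of breaking up these graphs is nevertheless small.

**Theorem 4.1.** *For all $\kappa,\lambda\ge1$ and $\delta>0$ there is a number $M=M(\kappa,\lambda,\delta)$ with the following property. For each $t=2^i$, $i\in\mathbb Z$, we can compute in polynomial time a set $\mathcal D_t$ of $t$-components of $T$ such that*

*(a) every $\lambda t$-component of $T-\bigcup\mathcal D_t$ consists of at most $M$ $t$-components, and*

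*(b) $\sum_t t\,|\mathcal D_t|\le\delta\,\mathrm{mst}$.*

Choose nested sets $\dots\supseteq N_i\supseteq N_{i+1}\supseteq\dots$, where $N_i$ is a maximal subset of $T$ with pairwise distances greater than $2^i$. Every terminal is within $2^i$ of $N_i$. Let $\Phi_i$ be the length of a shortest tree that contains $N_i$ and has all its vertices in $T$. The sequence $\Phi_i$ is non-increasing and lies between $0$ and $\mathrm{mst}$.

For $j\ge i+2$ and $x\in N_j$, put $n_{ij}(x)=|N_i\cap B(x,4\cdot2^j)|$. We first show that if many balls contain far more net points than a line segment would, then $\Phi$ decreases accordingly.

**Lemma 4.2.** *There are constants $q,C_1\geq1$, depending only on $\kappa$, such that for all $j\ge i+2$,*
$$\sum_{x\in N_j:\ n_{ij}(x)>q2^{j-i}}2^i\,n_{ij}(x)\ \le\ C_1\Big(\Phi_i-\Phi_j+2^j\big(c(2^{j-1})-1\big)\Big).$$

*Proof.* Put $t=2^i$ and $R=2^j$. We may assume that $|N_i|\ge2$. Let $Z$ be a tree attaining $\Phi_i$. Call an edge *long* if it is longer than $R$, and let $z$ be the number of long edges of $Z$.

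Two vertices of $Z$ in the same $R/2$-component of $T$ are joined by a chain in $V(Z)$ with steps of length at most $R/2+2t\le R$. As $Z$ is a minimum spanning tree of $V(Z)$, it follows that $z\le c(R/2)-1$.

Put $\bar w(e)=\min\{w(e),R\}$. For $x\in N_j$, let $Z_x$ be the set of edges of $Z$ with an end in $B(x,5R)$. For every $y\in N_i\cap B(x,4R)$ and $0\le r\le t/2$, some edge of $Z_x$ leaves $B(y,r)$. Integrate over $r$ and sum over $y$. Since the points $y$ are more than $t$ apart, an edge $e$ contributes at most $\min\{w(e),t\}$ in total. Hence
$$\bar w(Z_x)\ge t\,n_{ij}(x)/2.$$

Let $X=\{x\in N_j:\bar w(Z_x)\ge qR/2\}$. This set contains every point that occurs in the sum of the lemma, so we may assume that it is non-empty. Put $F=\bigcup_{x\in X}Z_x$. In the rest of the proof, $C_2$ and $C_3$ depend only on $\kappa$, and not on $q$. By the packing bound, each edge lies in a bounded number of the sets $Z_x$, so
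$$qR|X|/2\le\sum_{x\in X}\bar w(Z_x)\le C_2\,\bar w(F).\tag{2}$$

Let $F'$ be the set of edges of $Z$ with an end within $7R$ of $X$. It is covered by the sets $Z_y$ with $y\in N_j$ and $w(y,X)\le8R$. There are at most $32^\kappa|X|$ such sets. Each of them either lies in $F$ or has $\bar w(Z_y)<qR/2$. So (2) gives $\bar w(F')\le C_3\bar w(F)$. By averaging, there is an $r\in[6R,7R]$ such that at most $\bar w(F')/R$ edges of $Z$ leave
$$U=\{v\in T:w(v,X)\le r\}.$$

Let $h$ be a positive integer. For $v\in U$, let $v'$ be a nearest point of $N_{j-h}$. Modify $Z$ in two steps.

1. Replace each edge $uv$ that lies inside $U$ and is not long by $u'v'$, discarding loops and repeated edges.
2. For each end $v\in U$ of an edge that was not replaced, add the edge $vv'$ if $v\ne v'$.

We have $v'=v$ for $v\in N_j\cap U$, so one component of the resulting graph contains $N_j$.

Every edge of $F$ that is not long has been replaced. The replaced edges therefore have total length at least $\bar w(F)-Rz$. By the packing bound, the edges $u'v'$ have total length at most $C_4R|X|$, where $C_4$ depends only on $\kappa$ and $h$. The edges $vv'$ have total length at most $2^{-h}(\bar w(F')+2Rz)$. Thus
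$$\Phi_j\le\Phi_i-\bar w(F)+2Rz+C_4R|X|+2^{-h}C_3\,\bar w(F).$$

Choose $h$ with $2^{-h}C_3\le1/4$. Then use (2) to choose $q$ so large that $C_4R|X|\le\bar w(F)/4$. We obtain $\bar w(F)\le2(\Phi_i-\Phi_j+2Rz)$, and the lemma follows from (2). $\square$

*Proof of Theorem 4.1.* Let $m\ge2$ be an integer with $2^m\ge\lambda+1$, to be fixed later. Put $M_0=2^{\kappa(m+2)}$ and $M=20^\kappa M_0$.

Fix $t=2^i$. Choose a representative point in each $t$-component, and declare all components *live*. While at least $M_0$ components are live, perform the following step.

> Take the smallest $j$ for which some ball $B(x,2^j)$ with $x\in N_j$ contains at least $M_0$ live representatives, and put $R=2^j$. Choose $r\in[R,2R]$ so that the shell $\{v:r<w(x,v)\le r+\lambda t\}$ meets as few $t$-components as possible. Put the live components that meet the shell into $\mathcal D_t$. Let the live components contained in $B(x,r)$ form a *group*. The components of both kinds cease to be live.

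The components that are live at the end form one last group.

A $t$-component that avoids the shell lies entirely on one side of it. So different groups are more than $\lambda t$ apart. The ball $B(x,2R)$ is covered by at most $20^\kappa$ balls $B(y,R/2)$ with $y\in N_{j-1}$. By the minimality of $j$, each group therefore has at most $M$ members. This proves (a).

For (b), first note that the packing bound gives $j\ge i+m$ in every step. A component that meets the shell contains a point of $N_i$ within distance $t$ of the shell. Averaging over $r$ shows that the step adds at most
$$(\lambda+2)\,2^{i-j}\,n_{ij}(x)\tag{3}$$
components to $\mathcal D_t$.

After the step, $B(x,R)$ contains no live representative. Hence, for a given $i$, each pair $(j,x)$ is used at most once. There are at most $2(c(t)-1)/M_0$ steps.

By (1) and (3), the steps with $n_{ij}(x)\le q2^{j-i}$ contribute at most $4(\lambda+2)q\,\mathrm{mst}/M_0$ to the sum in (b). For the other steps, write $j=i+u$ and apply Lemma 4.2. Their contribution is at most
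$$(\lambda+2)C_1\sum_{u\ge m}2^{-u}\sum_{i\in\mathbb Z}\Big(\Phi_i-\Phi_{i+u}+2^{i+u}\big(c(2^{i+u-1})-1\big)\Big).$$
By telescoping and (1), the inner sum is at most $(u+4)\,\mathrm{mst}$. So (b) holds when $m$ is large enough in terms of $\kappa,\lambda,\delta$. $\square$

## 5 The structure of near-optimal solutions

The results of this section hold in every metric. Let $L\ge n_0$ be a sufficiently large integer. It will be of order $1/\varepsilon$. For an edge set or graph $F$ and a number $a>0$, let
$$w_a(F)=w(F)+a\cdot(\text{number of edges of }F).$$

### 5.1 Straightening a rigid graph

The next lemma replaces a rigid graph with many short edges by one with few edges. The essential point is that the leading coefficient in the bound is $1$.

**Lemma 5.1.** *Let $G$ be a rigid graph whose edges have length at most $a$, and let $\emptyset\ne P\subseteq V(G)$. There is a rigid graph $G'$ with $P\subseteq V(G')\subseteq V(G)$ such that $V(G')$ is large or equals $V(G)$, the edges of $G'$ have length at most $4La$, and*
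$$w_a(G')\le(1+C/L)\,w(G)+CLa|P|.$$

*Proof.* If $V(G)$ is not large, take $G'=G$. Otherwise put $\rho=La$, and let $\mathrm{dist}$ be the shortest path metric of $G$ with edge lengths $w$.

Let $Z$ be a shortest tree in $G$ that contains $P$. The vertices of $P$ and the vertices of degree at least three divide $Z$ into fewer than $2|P|$ paths, which we call *segments*. The minimality of $Z$ has the following consequence.

$(*)$ If a subpath of a segment lies on the path of $Z$ between $x$ and $y$, then its length is at most $\mathrm{dist}(x,y)$.

Indeed, that subpath could be replaced by a shortest path from $x$ to $y$. In particular, segments are shortest paths in $G$.

**Claim 5.2.** $l\,w(Z)\le(1+n_0/L)\,w(G)+20\,l\rho|P|$.

*Proof of the Claim.* By averaging, choose $r\in[0,\rho]$ so that at most $w(G)/\rho$ edges of $G$ leave $U=\{v:\mathrm{dist}(v,Z)\le r\}$. The graph $G[U]$ is connected. By Lemma 2.1(v), its deficiency is at most $w(G)/\rho$.

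Apply Lemma 2.2 in the metric $\mathrm{dist}$. We obtain a rigid graph $G_U$ on $U$ whose edges have $\mathrm{dist}$-length at most $n_0a\le\rho$, and whose total $\mathrm{dist}$-length is at most $(1+n_0/L)w(G)$.

For $v\in U$, let $\pi(v)$ be a vertex of $Z$ nearest to $v$ with respect to $\mathrm{dist}$. Consider a segment $\gamma$ with ends $p,p'$ and length $w(\gamma)>10\rho$. Define a function $\varphi:U\to[5\rho,\,w(\gamma)-5\rho]$ as follows.

- If $\pi(v)\in\gamma$, then $\varphi(v)$ is the point of this interval closest to $\mathrm{dist}(p,v)$.
- If $\pi(v)\notin\gamma$ lies on the side of $p$ in $Z$, then $\varphi(v)=5\rho$.
- If $\pi(v)\notin\gamma$ lies on the side of $p'$, then $\varphi(v)=w(\gamma)-5\rho$.

Let $uv$ be an edge of $G_U$, and put $x=\pi(u)$, $y=\pi(v)$. Then $\mathrm{dist}(x,y)\le3\rho$. If neither $x$ nor $y$ is on $\gamma$, then by $(*)$ they lie on the same side, so $\varphi(u)=\varphi(v)$. If only $x$ is on $\gamma$, then by $(*)$ it is within $3\rho$ of the end of $\gamma$ on the side of $y$. Since $\mathrm{dist}(u,x)\le\rho$ and $\gamma$ is a shortest path, we again get $\varphi(u)=\varphi(v)$. The same is true if $x=y$ is an end of $\gamma$.

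In the remaining case, $x$ and $y$ both lie on $\gamma$, and no other segment contains both. Here $|\varphi(u)-\varphi(v)|\le\mathrm{dist}(u,v)$.

For $5\rho\le\theta<w(\gamma)-5\rho$, the set $\{v:\varphi(v)\le\theta\}$ contains the first $n_0$ vertices of $\gamma$ and avoids the last $n_0$. By Lemma 2.1(iii), at least $l$ edges of $G_U$ leave it. Integrating over $\theta$ gives
$$l\,(w(\gamma)-10\rho)\le\sum_{uv\in E(G_U)}|\varphi(u)-\varphi(v)|.$$
Each edge contributes for at most one segment. Summing over the segments, including those of length at most $10\rho$, proves the claim. $\square$

Mark the vertices of $P$ and the ends of all segments. Mark at most $w(Z)/\rho$ further vertices, so that consecutive marked vertices are within $2\rho$ along $Z$. For each marked vertex $x$, choose a set $A_x\subseteq V(G)$ of $n_0$ vertices that contains $x$ and lies within distance $n_0a$ of $x$. This is possible because $G$ is connected.

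Start with the graphs $K(A_x)$, and consider each pair $x,y$ of consecutive marked vertices. If $A_x$ and $A_y$ are disjoint, add $l$ edges between them as in Lemma 2.1(ii). Otherwise add $K(A_x\cup A_y)$, whose edges have length at most $4n_0a$.

The resulting graph $G'$ is rigid by Lemma 2.1(i), and its edges have length at most $4\rho$. Moreover,
$$w_a(G')\le l\,w(Z)+Ca\big(|P|+w(Z)/\rho\big).$$
The lemma follows from Claim 5.2 and $w(Z)\le w(G)$. $\square$

### 5.2 Dividing an optimal solution into bands

Fix an optimal solution $H$. It is a shortest base of $K(V(H))$. So, for every $t$, the subgraph $H_{\le t}$ formed by its edges of length at most $t$ spans all pairs of $V(H)$ at distance at most $t$.

For each $t=2^i$, choose $r_t\in[t/2,t]$ so that as few edges of $H$ as possible leave
$$U_t=\{v\in V(H):w(v,T)\le r_t\}.$$
Let $E_t$ be the edge set of $H_{\le t}[U_t]$. The sets $U_t$ and $E_t$ increase with $t$.

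Let $x_t$ be the sum of three numbers: the number of edges of $H$ leaving $U_t$, the number of edges of $H$ with length in $(t/L,L^2t]$, and the number of edges of the minimum spanning tree of $T$ with length in $(t/L,L^2t]$.

By averaging, the first number contributes at most $2w(H)$ to $\sum_t t\,x_t$. An edge $e$ contributes at most $2Lw(e)$ through each of the other two. Hence $\sum_t t\,x_t\le CL\cdot OPT$. Put $s=L^3$. Then some residue $\sigma$ modulo $s$ satisfies
$$\sum_{i\equiv\sigma}2^i\,x_{2^i}\le C\cdot OPT/L^2.\tag{4}$$

A *band* is a pair $(a,b)=(2^i,2^{i+s})$. As $L$ is large, we have $4Ln_0a\le b$. For a given band:

- the $a$-components of $T$ are called *bodies*;
- the $b$-components of $T$ are called *clusters*;
- the $3b$-components of $T$ are called *regions*.

If $W$ is a union of bodies, let $K_a(W)$ be the union of the complete graphs on these bodies.

**Lemma 5.3.** *Let $(a,b)$ be a band. For each region $W$ there is an edge set $F_W$ such that $F_W\cup K_a(W)$ is rigid, all its vertices are within $b$ of $W$, and the edges of $F_W$ have length at most $3n_0b$. These sets can be chosen so that*
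$$\sum_Ww_a(F_W)\le(1+C/L)\,w(E_b-E_a)+C(La\,x_a+b\,x_b).$$

*Proof.* Call the $b$-components of $U_b$ *upper parts*. Call the $a$-components of $U_a$ *near parts*, and the $a$-components of $U_b-U_a$ *far parts*. The near and far parts together refine the upper parts.

A near or upper part contains a nearest terminal of each of its vertices. So the terminals of a near part form a non-empty $3a$-connected union of bodies. Likewise, the terminals of an upper part form a non-empty union of clusters within one region.

*Step 1: the upper parts.* By Lemma 2.2, $H_{\le n_0b}$ spans the complete graph on each upper part. Delete from it the edges that leave $U_b$ or are longer than $b$. There are at most $x_b$ of these, and no remaining edge leaves an upper part. By Lemmas 2.1(v) and 2.2, we can add to $E_b$ at most $x_b$ edges of length at most $n_0b$ so as to obtain a rigid graph on every upper part.

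Let $J$ be the set of edges of these graphs that join two different near or far parts. An edge of $J\cap E_b$ leaves $U_a$ or is longer than $a$. So it is not in $E_a$, and it is either counted by $x_a$ or longer than $L^2a$. Therefore
$$|J|\le x_a+x_b+\frac{w(E_b-E_a)}{L^2a}.\tag{5}$$
The set $J$, together with the complete graphs on the near and far parts, forms a rigid graph on every upper part. In the next two steps we replace these complete graphs.

*Step 2: the far parts.* Delete from $H_{\le n_0a}$ the edges that leave $U_a$ or $U_b$ or are longer than $a$. There are at most $x_a+x_b$ of these. As in Step 1, the graphs $H_{\le a}[Q]$ on the far parts $Q$ extend to rigid graphs $G_Q$, using in total at most $x_a+x_b$ new edges of length at most $n_0a$. The edges of $H_{\le a}[Q]$ lie in $E_b-E_a$ and not in $J$. Hence
$$w(J)+\sum_Qw(G_Q)\le w(E_b-E_a)+C(a\,x_a+b\,x_b).\tag{6}$$

Let $P_Q$ be the set of ends of $J$ in $Q$. It is non-empty, since the rigid graph on the upper part containing $Q$ is connected and contains a terminal. Apply Lemma 5.1 to $G_Q$ and $P_Q$, with $n_0a$ in place of $a$. Replace $K(Q)$ by the resulting graph $G'_Q$, deleting the other vertices of $Q$. This preserves rigidity by Lemma 2.1(iv), and
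$$\sum_Qw_a(G'_Q)\le(1+C/L)\sum_Qw(G_Q)+CLa|J|.\tag{7}$$

*Step 3: the near parts.* Let $Q$ be a near part. If $J$ meets $Q$, let $Q'$ consist of the terminals in $Q$, the ends of $J$ in $Q$, and at most $n_0$ further vertices of $Q$, chosen so that $Q'$ is large or equals $Q$. By Lemma 2.1(iv), deleting $Q-Q'$ preserves rigidity. If $J$ does not meet $Q$, then $Q$ is a whole upper part. In this case we put $Q'=Q\cap T$ and keep the rigid graph $K(Q')$.

The set $Q'$ is $3a$-connected. If it contains $p_Q$ bodies, then by Lemmas 2.1(ii) and 2.2 we can replace $K(Q')$ by $K_a(Q\cap T)$ and at most $C(p_Q-1+|Q'-T|)$ edges of length at most $3n_0a$. We have
$$\sum_Q(p_Q-1)\le c(a)-c(3a)\le x_a,\qquad \sum_Q|Q'-T|\le C|J|.$$
So the new edges have total $w_a$-length at most $Ca(x_a+|J|)$.

*Step 4: the regions.* For each region $W$, take the union of the rigid graphs whose terminals lie in $W$. Its vertex set contains $W$ and lies within $b$ of $W$, so it is $3b$-connected. The number of upper parts exceeds the number of regions by at most $c(b)-c(3b)\le x_b$. By Lemmas 2.1(ii) and 2.2, a total of at most $Cx_b$ edges of length at most $3n_0b$ makes all these unions rigid.

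Let $F_W$ consist of those edges of the graph for $W$ that come from $J$, from the graphs $G'_Q$, or from the additions in Steps 3 and 4. The required bound follows from (5), (6), (7) and $La\le b$. $\square$

## 6 The approximation scheme

Apply Theorem 4.1 with $\lambda=5L2^s$ and $\delta=2^{-s}/L$. This gives a number $M$, depending only on $\kappa$ and $L$, and the sets $\mathcal D_t$.

### 6.1 The subproblems

Fix a band $(a,b)$ and a large region $W$. For each body of $\mathcal D_a$ in $W$, choose a $3b$-connected set of $n_0$ terminals of $W$ that meets it. The *ground* $\Gamma$ of $W$ is the union of all bodies that meet the chosen sets.

The ground has at most $n_0$ bodies for each member of $\mathcal D_a$ in $W$, and each of its $3b$-components is large. In particular, a point within $b$ of $\Gamma$ has $k$ points of $\Gamma$ within distance $Cb$.

The $5Lb$-components of $W-\Gamma$ are called *pieces*. By Theorem 4.1(a), each piece consists of at most $M$ bodies. If $\Gamma=\emptyset$, then $W$ is the only piece.

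An edge set $F$ of $K(V)$ is *feasible* for a piece $P$ if the graph
$$F\cup K_a(P)\cup K(\Gamma)$$
on the vertex set $V(F)\cup P\cup\Gamma$ is rigid. Let $\mathrm{opt}(P)$ be the minimum of $w_a(F)$ over the feasible sets. These subproblems are defined without reference to $H$.

**Lemma 6.1.** *The pieces of $W$ satisfy $\sum_P\mathrm{opt}(P)\le(1+C/L)\,w_a(F_W)$, where $F_W$ is given by Lemma 5.3.*

*Proof.* This is clear if $\Gamma=\emptyset$ or $\Gamma=W$. Otherwise consider the rigid graph $G=F_W\cup K_a(W)\cup K(\Gamma)$. By averaging, choose $r\in[b,Lb]$ so that at most $w(F_W)/((L-1)b)$ edges of $F_W$ leave $\{v:w(v,W-\Gamma)\le r\}$.

For a piece $P$, put $V_P=\{v\in V(G):w(v,P)\le r\}$. Let $F_P$ be the set of edges of $F_W$ that meet $V_P$, and let $O_P$ be the set of their ends outside $V_P$. The sets $V_P$ are more than $3Lb\ge3n_0b$ apart. So the sets $F_P$ are disjoint, and each vertex of $O_P$ is more than $b$ away from $W-\Gamma$. Such a vertex must be within $b$ of $\Gamma$.

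Apply Lemma 2.1(iv) with $Y=\Gamma\cup O_P$ and $X=V(G)-V_P-Y$. It shows that $F_P\cup K_a(P)\cup K(Y)$ is rigid. Join every vertex of $O_P-\Gamma$ to $k$ points of $\Gamma$ within distance $Cb$. These edges and $K(\Gamma)$ span $K(Y)$, so adding them to $F_P$ gives a feasible set. Thus
$$\mathrm{opt}(P)\le w_a(F_P)+Cb|O_P|.$$
The choice of $r$ gives $\sum_P|O_P|\le w(F_W)/((L-1)b)$, which completes the proof. $\square$

**Lemma 6.2.** *For each piece $P$, a feasible set $F$ with $w_a(F)\le(1+1/L)\,\mathrm{opt}(P)$ can be found deterministically in time $n^{g(L,\kappa)}$. If $V$ has doubling dimension at most $\kappa$, the time is $g(L,\kappa)\,n^{O(1)}$. Ranks are needed only for graphs whose size is bounded in terms of $L$ and $\kappa$.*

*Proof.* We first bound $\mathrm{opt}(P)$. If $\Gamma\ne\emptyset$, then some $3b$-component $\Gamma_0$ of $\Gamma$ is within $3b$ of $P$, because $W$ is $3b$-connected. If $\Gamma=\emptyset$, put $\Gamma_0=\emptyset$. In both cases $P\cup\Gamma_0$ is $5Lb$-connected.

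By Lemmas 2.1(ii) and 2.2, at most $CM$ edges of length at most $5n_0Lb$ make $K_a(P)\cup K(\Gamma_0)$ rigid. By Lemma 2.1(i), these edges form a feasible set. Hence $\mathrm{opt}(P)\le Na$, where $N=CML2^s$. So an optimal set has at most $N$ edges and total length at most $Na$.

A *pattern* is an abstract graph with at most $N$ edges and no isolated vertices, in which each vertex is labelled by a body of $P$, by $\Gamma$, or by $V-P-\Gamma$. An *embedding* maps its vertices injectively to points of the sets given by their labels.

Either all embeddings of a pattern are feasible or none is, since they give isomorphic graphs. To decide which, keep in each body and in $\Gamma$ only the points used by the pattern and $n_0$ others, or all others if there are fewer. By Lemma 2.1(i),(iv), this does not affect rigidity, and it leaves a graph of bounded size. Trying all embeddings of all feasible patterns gives the first time bound.

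Now suppose that $V$ has doubling dimension at most $\kappa$, and consider a feasible pattern on the vertices $1,\dots,p$. Using perfect hash families [1], we construct in time $g(p)n^{O(1)}$ a list of $p$-colourings of $V$ such that any $p$ distinct points receive the colours $1,\dots,p$, in this order, in one of them.

For each colouring, restrict vertex $j$ to the set $V_j$ of points that have colour $j$ and agree with its label. Injectivity is now automatic, so the components of the pattern can be embedded separately.

For a component, try every position of one of its vertices. The other vertices need only be sought in the ball of radius $Na$ around that position. Within this ball, replace each $V_j$ by a maximal subset with pairwise distances greater than $a/(2L)$. Such a subset has at most $(8NL)^\kappa$ points, so we can try all remaining choices. Moving the vertices of an optimal embedding to these subsets lengthens each edge by at most $a/L$. This increases $w_a$ by a factor of at most $1+1/L$. $\square$

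### 6.2 The algorithm and its analysis

For each residue $\sigma$ modulo $s$, consider the consecutive bands $(2^i,2^{i+s})$ with $i\equiv\sigma$. Start with a band whose bodies are single terminals, and end with a band whose only cluster is $T$. The number of bands is polynomial in $n$, and the clusters of each band are the bodies of the next.

Form an edge set $A_\sigma$ by taking, in every band,

1. the edge set found by Lemma 6.2 for each piece of each large region, and
2. the complete graph on each cluster whose region is not large.

The algorithm chooses a residue $\sigma$ that minimizes $w(A_\sigma)$. It returns a shortest base of the complete graph on $S_\sigma=T\cup V(A_\sigma)$.

**Lemma 6.3.** *Every $\sigma$ satisfies $f(S_\sigma)\le w(A_\sigma)+C\,\mathrm{mst}/L$.*

*Proof.* Consider a band $(a,b)$ and a large region $W$ with ground $\Gamma$. Let $G_W$ be the union of $K_a(W)$ and the sets found for the pieces of $W$. If $\Gamma=\emptyset$, then $G_W$ is rigid.

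Otherwise $G_W\cup K(\Gamma)$ is rigid by Lemma 2.1(i). Since $G_W$ contains $K_a(\Gamma)$, Lemma 2.1(ii) shows that $\mathrm{def}(G_W)$ is at most $C$ times the number of members of $\mathcal D_a$ in $W$. By Lemma 2.2, the edges of $K(W)$ of length at most $3n_0b$ span $K(\Gamma)$. So we can make $G_W$ rigid by adding $\mathrm{def}(G_W)$ of them.

Add these edges to $A_\sigma$, for all bands and all large regions, and call the result $A'$. By Theorem 4.1(b), the added edges have total length at most
$$C\sum_{(a,b)}b\,|\mathcal D_a|\le C\,2^s\delta\,\mathrm{mst}=C\,\mathrm{mst}/L.$$

If $A'$ spans the complete graphs on the bodies of a band, then it spans $K(V(G_W))$ for each large region $W$ of that band. Together with item 2 of the algorithm, this shows that it spans the complete graph on every cluster. By induction this holds in all bands, and so $A'$ spans $K(T)$.

Every vertex of $S_\sigma-T$ lies in some set $V(G_W)$, and this set has a large intersection with $T$. By Lemma 2.1(i), $A'$ is a rigid graph on $S_\sigma$. $\square$

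**Lemma 6.4.** *If $\sigma$ satisfies (4), then $w(A_\sigma)\le(1+C/L)\,OPT$.*

*Proof.* The sets $E_b-E_a$ of the different bands are disjoint subsets of $E(H)$. By Lemmas 5.3, 6.1 and 6.2, the edges in item 1 have total length at most
$$(1+C/L)\,w(H)+CL\sum_{i\equiv\sigma}2^ix_{2^i}\le(1+C/L)\,OPT.$$

A cluster in item 2 has fewer than $n_0$ points, and it induces a subtree of the minimum spanning tree of $T$. If it is not a single point, the length of its complete graph is at most $C$ times that of the longest edge of this subtree. That edge has length at most $b/L$ or is counted by $x_b$.

If item 2 contains any cluster of the band, then $c(b)\ge2$, since $T$ is large. So the band contributes at most $Cb\,x_b+Cb\,(c(b)-1)/L$ to item 2. By (1) and (4), these contributions sum to at most $C\cdot OPT/L$. $\square$

*Proof of Theorem 1.1.* By Lemmas 6.3 and 6.4 and $\mathrm{mst}\le2\,OPT$, the chosen set $S_\sigma$ satisfies $f(S_\sigma)\le(1+C/L)\,OPT$. Take $L\ge C/\varepsilon$.

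By Theorem 4.1 and Lemma 6.2, the set $S_\sigma$ is computed deterministically within the stated time. The rank of a graph of bounded size is found by counting for $\mathcal M_{k,l}$, and by expanding the minors of the symbolic rigidity matrix for $\mathcal R_d$.

It remains to run the greedy algorithm on $K(S_\sigma)$. For count matroids, including $\mathcal R_1$ and $\mathcal R_2$, this takes deterministic polynomial time [15]. For $d\ge3$ we run it on the rigidity matrix with random integer coordinates. By the Schwartz–Zippel lemma, a fixed shortest base remains independent with high probability. Rows that are independent for these coordinates are also generically independent. So with high probability the output is a rigid graph of length $f(S_\sigma)$. $\square$

## 7 Concluding remarks

The choice of the vertex set uses only (M1)–(M3) and the ranks of graphs of bounded size. It therefore applies to every family of type $(k,l)$. The function $g$ given by the proof grows very quickly, and a practical scheme for $\mathcal M_{2,3}$ in the Euclidean plane would be of interest.

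### 7.1 Other counts

For $l\le0$, tight graphs may be disconnected, and $OPT$ may be much smaller than $\mathrm{mst}$. Our error terms are measured against $\mathrm{mst}$, so the proof does not cover these counts.

### 7.2 The local and global versions

In the local version proposed in [13], the graph only has to span $K(T)$ in $\mathcal R_d$. For $d\le2$ it is equivalent to the problem treated here. For $d\ge3$ an optimal graph need not be rigid, so Lemma 5.1 does not apply, and we leave the existence of an approximation scheme open.

The same question arises for globally rigid graphs. They are not the spanning sets of a matroid, so a deficiency can no longer be repaired one edge at a time as in Lemma 2.2.
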